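# On the Exact Rate of Rank Collapse in Modern Hopfield Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield attention (MHA) gives self-attention a hidden state that averages attention scores over layers with a coefficient $\alpha'$. Masumura and Taki bounded the residual of a skip-free MHA network by a quantity that decays exponentially in the depth $L$. They took this as evidence that the hidden state removes the doubly exponential rank collapse of self-attention. In this paper we determine the true rate, which is $(\alpha')^{L^2/2}e^{O(L)}$. We first compute the worst-case token diameter exactly, at every depth and for every bound on the weights. This sharpens the earlier bound by a factor $e^{-\Omega(L^2)}$. We then prove a matching lower bound that holds almost surely for a broad class of random weights, for every non-constant input and at every finite width. When collapse occurs, all nonzero singular values of the residual obey the same law. The hidden state therefore rules out doubly exponential collapse, but it does not slow collapse to an exponential rate.

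## 1 Introduction

The correspondence between modern Hopfield networks and Transformers [1, 2] has become a source of new attention mechanisms. Masumura and Taki [3] retained the hidden neurons that are usually eliminated in this correspondence and obtained modern Hopfield attention (**MHA**). In MHA, the softmax acts on an exponential moving average of the scores of all layers computed so far.

Their explanation for its good performance concerns rank collapse. In a self-attention network without skip connections, tokens that start close together merge at a doubly exponential rate [4]. The main theorem of [3] gives an upper bound for MHA whose leading term is only exponential.

An upper bound cannot show that collapse is slow. Moreover, this bound contains the size of the hidden state as a constant, although the hidden state is computed from the collapsing tokens. How fast, then, does MHA lose rank?

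The answer lies strictly between the two rates. As the tokens merge, new scores stop contributing, and the hidden state becomes a fixed matrix multiplied by $(\alpha')^\ell$. Layer $\ell$ then contracts by a factor of order $(\alpha')^\ell$, and these factors multiply to $(\alpha')^{L^2/2}e^{O(L)}$. The main difficulty is the lower bound. The fixed matrix depends on the entire trajectory, including its future, and we must prove that it does not annihilate the tokens on which it acts.

Our contributions are the following.

- We find the exact worst case over networks with bounded weights. This gives a sharp replacement for the main theorem of [3], and the threshold on the input below which collapse is unavoidable (Theorem 4.2).
- For random weights, we prove that the residual is almost surely at least $(\alpha')^{L^2/2}e^{-O(L)}$, with no smallness assumption on weights or input. Whenever the residual tends to zero, this is the order of each of its nonzero singular values (Theorem 4.3).
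- We extend the law to layer-dependent coefficients. A running mean of scores gives the rate $e^{O(L)}/L!$, and merely exponential collapse is possible exactly when $\sum_\ell(1-\alpha'_\ell)<\infty$ (Theorem 4.4).

## 2 Related Works

The closest results are the upper bounds of [4] for self-attention and of [3] for MHA. To our knowledge, the latter has been the best available estimate for MHA, and no lower bound has been proved. Reuse of scores across layers was proposed earlier in RealFormer [5], with running sums and running means.

For attention without a hidden state, collapse has been analyzed with masks and normalization [6], with Sinkhorn normalization [7], and at random initialization [8, 9]. The guarantees against collapse in [10, 11] use skip connections. Gao, Chen and Karniadakis [12] recently showed that recurrent memory can stabilize rank-two equilibria. Their memory runs along the token sequence and is recomputed at each depth, so it is a different mechanism.

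Several of our tools are known. The one-layer estimate combines Dobrushin's contraction coefficient, applied to attention rollout in [13], with the sharp comparison between total variation and Hilbert's projective metric [14]. Two-cluster configurations, which give our extremal example, are familiar in attention dynamics [15]. Lemma B.2 rests on an elementary form of polynomial anti-concentration (compare [16]). Tracking singular values through volumes is standard for products of random matrices.

## 3 Method: Attention-Only Networks with Hidden States

### 3.1 Modern Hopfield Attention

There are $T\ge2$ tokens of dimension $d$, and $H$ heads. Each head of each layer has its own matrices $W_Q,W_K\in\mathbb R^{d\times d_k}$ and $W_V,W_O\in\mathbb R^{d\times d_v}$ and its own biases $b_Q,b_K$. Each layer has an output bias $b_O$. We suppress the layer and head indices of these parameters.

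Starting from $X_0\in\mathbb R^{T\times d}$ and hidden states $A_{0,h}=0$, the network of [3] computes

$$
\begin{aligned}
S_{\ell,h}&=d_k^{-1/2}(X_{\ell-1}W_Q+\mathbf 1b_Q^\top)(X_{\ell-1}W_K+\mathbf 1b_K^\top)^\top,\\
A_{\ell,h}&=\alpha'A_{\ell-1,h}+(1-\alpha')S_{\ell,h},\qquad P_{\ell,h}=\operatorname{softmax}(A_{\ell,h}),\\
X_\ell&=\alpha X_{\ell-1}+(1-\alpha)\Big(\sum_{h=1}^H P_{\ell,h}X_{\ell-1}W_VW_O^\top+\mathbf 1b_O^\top\Big).
\end{aligned}\tag{1}
$$

The softmax acts on rows, and $\alpha,\alpha'\in[0,1)$. The skip-free network has $\alpha=0$. Ordinary self-attention has $\alpha=\alpha'=0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The sizes of the weights in layer $\ell$ are

$$
q_\ell=d_k^{-1/2}\max_h\|W_QW_K^\top\|,\qquad v_\ell=\sum_h\|W_VW_O^\top\|.
$$

### 3.2 Residual and Diameter

Let $\Pi=I-\mathbf 1\mathbf 1^\top/T$. The residual is $R_\ell=\operatorname{Res}(X_\ell)=\Pi X_\ell$, and *rank collapse* means $R_L\to0$. The papers [3, 4] measure it by $\|R\|_{1,\infty}=\sqrt{\|R\|_1\|R\|_\infty}$.

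Let $\operatorname{diam}(X)$ be the largest Euclidean distance between two rows of $X$, and put $D_\ell=\operatorname{diam}(X_\ell)$. Differences of rows have the form $(e_i-e_j)^\top R_\ell$, and each row of $R_\ell$ has length at most $D_\ell$. Therefore

$$
D_\ell/\sqrt2\le\|R_\ell\|\le\|R_\ell\|_{1,\infty}\le T^{1/2}d^{1/4}D_\ell.\tag{2}
$$

All three measures have the same dependence on depth.

### 3.3 Random Weights

Our almost-sure results use the following assumption.

**(G)** The entries of all weight matrices are independent. For some $K<\infty$, each entry has a density bounded by $K$ and second moment at most $K$. The biases are deterministic and uniformly bounded.

The entries need not be centered or identically distributed. Thus (G) covers Gaussian, truncated Gaussian and uniform initialization. It also covers any bounded sequence of weights perturbed by independent Gaussian noise of a fixed, arbitrarily small variance.

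## 4 How Fast MHA Loses Rank

### 4.1 The Known Bound

**Theorem 4.1 (main theorem of [3]).** *For $\alpha=0$ and $r=8H/\sqrt{d_k}$,*

$$
\|R_L\|_{1,\infty}\le\max_{0\le m\le L}\big(r(1-\alpha')C_1\big)^{\frac{3^m-1}{2}}\,(r\alpha'C_2)^{3^m(L-m)}\,\|R_0\|_{1,\infty}^{3^m}.\tag{3}
$$

*Here $C_1=\max_{\ell,h}\|W_VW_O^\top\|_{1,\infty}\|W_QW_K^\top\|_1$ and $C_2=\max_{\ell,h}\|W_VW_O^\top\|_{1,\infty}\|A_{\ell,h}\|_1$.*

The derivation in [3] also assumes a bound on the oscillation of the scores. The right side of (3) is at least its term $m=0$, which is exponential in $L$. We quote this theorem for comparison and do not use it.

### 4.2 The Exact Worst Case

Given $q,v,\delta_0>0$, set $\eta_0=0$ and define

$$
\eta_\ell=\alpha'\eta_{\ell-1}+(1-\alpha')\frac{q\delta_{\ell-1}^2}{4},\qquad
\delta_\ell=\big(\alpha+(1-\alpha)v\tanh\eta_\ell\big)\delta_{\ell-1}.\tag{4}
$$

With the convention $0^0=1$, also define

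$$
\Phi_L(s)=\max_{0\le m<L}\;s^{\frac{3^m-1}{2}}\;s^{3^m(L-m)}\;(\alpha')^{\binom{L-m}{2}}.\tag{5}
$$

**Theorem 4.2.** *Fix any $T\ge2$ and $d,H,d_k,d_v\ge1$.*

*(a) Among all inputs with $D_0\le\delta_0$ and all networks with $q_\ell\le q$, $v_\ell\le v$ and arbitrary biases, the maximum of $D_L$ is exactly $\delta_L$. One network and one input attain it for all $L$ simultaneously.*

*(b) Let $\alpha=0$ and $s=(1-\alpha')qv\delta_0^2\le1/2$. For every $\alpha'\in[0,1)$ and $L\ge1$,*

$$
\Phi_L\Big(v\tanh\frac{s}{4v}\Big)\le\frac{\delta_L}{\delta_0}\le\Phi_L(s).
$$

*In particular, $\|R_L\|_{1,\infty}\le T^{1/2}d^{1/4}\,\Phi_L(s)\,\delta_0$ for all the networks and inputs in (a).*

*(c) Let $\alpha=0$ and $0<\alpha'<1$. There is a threshold $\delta_*\in(0,\infty]$, finite exactly when $v>1$, such that $\delta_L\to0$ if and only if $\delta_0<\delta_*$. In that case there are $c,\gamma>0$ with*

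$$
\delta_L=(c+o(1))\,\gamma^L(\alpha')^{\binom L2}.
$$

*Proof.* The full proof is in Appendix C. It follows two quantities together: the token diameter, and the amount by which rows of the hidden state differ beyond additive constants. The pair is dominated by (4), and two clusters of tokens give equality. ∎

Formula (5) has the same shape as (3). It has the additional factor $(\alpha')^{\binom{L-m}2}$, and its constants do not involve the trajectory.

The ratio of term $m+1$ to term $m$ in (5) is $(s^{2\cdot3^m}/\alpha')^{L-m-1}$. For $\alpha'=0$ the maximum is $s^{(3^L-1)/2}$, the rate of [4]. For $\alpha'>0$, the doubly exponential phase ends at the first $m$ with $s^{2\cdot3^m}\le\alpha'$. If $s^2\le\alpha'$, this phase is absent and (b) reads

$$
D_L\le s^L(\alpha')^{L(L-1)/2}\,\delta_0 .
$$

For every fixed $\alpha'\in(0,1)$, the new bound is smaller than (3) by a factor $e^{-\Omega(L^2)}$.

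### 4.3 Almost Every Network

A worst-case example leaves open the possibility that typical networks still collapse doubly exponentially. Our main result excludes this.

**Theorem 4.3.** *Let $\alpha=0$ and $0<\alpha'<1$, and assume (G). Fix any dimensions and any input with $R_0\ne0$. Almost surely there is a finite random constant $C$ such that (a) and (b) hold for all $L\ge1$.*

*(a) We have $\operatorname{rank}R_L\ge\min(\operatorname{rank}R_0,Hd_v)$ and*

$$
\|R_L\|\ge C^{-L}(\alpha')^{\binom L2}.
$$

*(b) If rank collapse occurs, then every nonzero singular value $\sigma$ of $R_L$ satisfies*

$$
C^{-L}(\alpha')^{\binom L2}\le\sigma\le C^{L}(\alpha')^{\binom L2}.\tag{6}
$$

*If it does not occur, then $\|R_L\|\ge C^{-L}$.*

*The probability of rank collapse tends to $1$ as $D_0\to0$. It equals $1$ for every input if $\sup_\ell\mathbb E v_\ell<1$.*

*Proof.* The full proof is in Appendix D, and we outline it here. During collapse, the centered and rescaled hidden state converges faster than any exponential. On the other hand, a polynomial in this matrix that is nonzero at one layer can shrink at most exponentially afterwards. As in Liouville's argument in Diophantine approximation, comparing the two rates shows that its limit is nonzero.

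We apply this to all minors of all powers of the matrix. A rank-one perturbation argument then bounds the matrix from below on the column space of the residual. Finally, random value weights lose at most an exponential factor in volume. ∎

For example, take the ViT-Tiny dimensions $d=192$, $H=3$, $d_v=64$, and centered Gaussian weights with standard deviation $0.02$. An $m\times n$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$ [17]. Hence $\mathbb Ev_\ell\le3(0.02)^2(\sqrt{192}+8)^2<0.58$, and (6) holds almost surely for each non-constant input.

Inverting (6) shows that a collapsing residual first falls below $\varepsilon$ at depth

$$
\sqrt{\frac{2\log(1/\varepsilon)}{\log(1/\alpha')}}+O(1)\qquad(\varepsilon\to0).
$$

The input, width, number of heads and weight distribution affect only the bounded term. For self-attention in the range of Theorem 4.2(b), the corresponding depth is $O(\log\log(1/\varepsilon))$.

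### 4.4 Effect of the Coefficients $\alpha$ and $\alpha'$

We finally identify when collapse does have the exponential rate suggested by (3). Let the coefficient in layer $\ell$ be $\alpha'_\ell\in[0,1)$, with $\inf_{\ell\ge2}\alpha'_\ell>0$. Put

$$
\pi_1=1,\qquad\pi_\ell=\alpha'_2\cdots\alpha'_\ell,\qquad\Lambda_L=\pi_1\cdots\pi_L.
$$

Then $\pi_\ell\to0$ exactly when $\sum_\ell(1-\alpha'_\ell)=\infty$.

**Theorem 4.4.** *Let $\alpha=0$.*

*(a) Suppose that $\sum_\ell(1-\alpha'_\ell)=\infty$ and that the weights are uniformly bounded. Every collapsing trajectory satisfies $\|R_L\|\le\Lambda_Le^{O(L)}$, and so decays faster than any exponential. If also (G) holds and $R_0\ne0$, then almost surely on the event of collapse, $R_L\neq0$ for all $L$ and all its nonzero singular values are $\Lambda_Le^{O(L)}$.*

*(b) If $\sum_\ell(1-\alpha'_\ell)<\infty$, some network with bounded weights has a trajectory on which $\|R_L\|$ lies between two decaying exponentials.*

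The running mean of [5] has $\alpha'_\ell=1-1/\ell$, and therefore $\Lambda_L=1/L!$. For constant $\alpha'$, exponential collapse comes from the skip coefficient $\alpha$.

**Proposition 4.5.** *Let $0<\alpha<1$ and $0\le\alpha'<1$, and let the weights be uniformly bounded. If $D_L\to0$ and no $D_L$ vanishes, then $\alpha^{-L}D_L$ converges to a finite positive limit.*

Both statements are proved in Appendix E.

## 5 Conclusion

In skip-free MHA, rank collapse proceeds at the rate $(\alpha')^{L^2/2}e^{O(L)}$, both in the worst case and almost surely for random weights. This proves that the hidden state prevents the doubly exponential collapse of self-attention, as proposed in [3]. It also shows that the hidden state cannot replace a skip connection, because its protection fades with its memory of the early layers.

## A Limitations

Like the theorem of [3], our results concern unmasked attention without normalization or feed-forward layers. The constant $C$ in Theorem 4.3 depends on the dimensions, the input and the sampled weights, and we do not estimate its distribution. Assumption (G) excludes weights tied across layers. We report no experiments and make no claim about accuracy after training.

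## B Preliminaries

For $A\in\mathbb R^{T\times T}$, define

$$
\Delta(A)=\max_{i,i',j,j'}\big(A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}\big).
$$

Both $\Delta$ and $\operatorname{diam}$ are seminorms. The first lemma follows from the total variation bound in [14]. We include a proof.

**Lemma B.1.** *For every matrix $Y$ with $T$ rows,*

$$
\operatorname{diam}(\operatorname{softmax}(A)Y)\le\tanh(\Delta(A)/4)\operatorname{diam}(Y).
$$

*Proof.* Let $p\ne p'$ be two rows of $\operatorname{softmax}(A)$. Let $x^2$ and $y^2$ be the smallest and largest of the ratios $p'_j/p_j$. Then $0<x<1<y$ and $y/x\le e^{\Delta(A)/2}$. The ratios have mean $1$ under $p$. Bounding the convex function $(t-1)_+$ by its chord on $[x^2,y^2]$ gives

$$
\tau:=\sum_j(p'_j-p_j)_+\le\frac{(y^2-1)(1-x^2)}{y^2-x^2}\le\frac{y-x}{y+x}\le\tanh\frac{\Delta(A)}4.
$$

The middle inequality uses $(y-x)^2-(y^2-1)(1-x^2)=(xy-1)^2$. Now $p'-p$ is $\tau$ times a difference of two probability vectors. Hence $(p'-p)Y$ is $\tau$ times a difference of two points in the convex hull of the rows of $Y$. ∎

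**Lemma B.2.** *Fix $N,m,K$ and a filtration $(\mathcal G_\ell)$. Let $\xi_\ell\in\mathbb R^N$ be $\mathcal G_\ell$-measurable and independent of $\mathcal G_{\ell-1}$. Suppose its coordinates are independent, with densities and second moments at most $K$. Let $p_\ell$ be a polynomial of degree at most $m$ with $\mathcal G_{\ell-1}$-measurable coefficients. Then almost surely there are finite $Z_\ell\ge0$ such that*

$$
|p_\ell(\xi_\ell)|\ge e^{-Z_\ell}\max_{[-1,1]^N}|p_\ell|\quad\text{for all }\ell,\qquad\sum_{\ell\le L}Z_\ell=O(L).
$$

*Proof.* Let $\xi$ be one coordinate. For $y\in[-1,1]$ and $z\in\mathbb C$, the inequality $|y-z|\le|\xi-z|+1+|\xi|$ gives

$$
\log^+\frac{|y-z|}{|\xi-z|}\le\log(2+|\xi|)+\log^+\frac1{|\xi-\operatorname{Re}z|}.
$$

The right side has $L^2$ norm at most a constant $c_K$, uniformly in $z$. Factoring over $\mathbb C$, every nonzero univariate polynomial $p$ of degree at most $m$ therefore satisfies $\|\log^+|p(y)/p(\xi)|\|_{L^2}\le mc_K$.

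For a nonzero polynomial in $N$ variables, start at a maximizer of $|p|$ on the cube. Replace its coordinates by the random coordinates one at a time. Almost surely no intermediate value vanishes, and the univariate estimate applies at each step conditionally on the earlier coordinates. Minkowski's inequality gives

$$
\Big\|\log^+\frac{\max_{[-1,1]^N}|p|}{|p(\xi_\ell)|}\Big\|_{L^2}\le Nmc_K.
$$

Let $Z_\ell$ be this logarithm for $p=p_\ell$, with $Z_\ell=0$ if $p_\ell\equiv0$. Then $\mathbb E[Z_\ell^2\mid\mathcal G_{\ell-1}]\le(Nmc_K)^2$. The martingale $\sum_\ell(Z_\ell-\mathbb E[Z_\ell\mid\mathcal G_{\ell-1}])/\ell$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives $\sum_{\ell\le L}Z_\ell\le Nmc_KL+o(L)$. ∎

For $M\in\mathbb R^{T\times T}$, let $E_j(M)$ be the orthogonal projector onto the column space of $M^j$, with $E_0(M)=I$. Let $\sigma_+$ denote the smallest nonzero singular value, with $\sigma_+(0)=1$.

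**Lemma B.3.** *Let $V\subseteq\mathbb R^T$ be a subspace such that*

$$
\operatorname{rank}(M+uw^\top)^j\le\operatorname{rank}M^j\qquad(u,w\in V,\ 1\le j\le T).
$$

*Then $|Mz|\ge\min_{0\le j\le T}\sigma_+\big(ME_j(M)\big)\,|z|$ for all $z\in V$.*

*Proof.* Let $\mathcal C_j$ be the column space of $M^j$. These spaces decrease with $j$. Take the largest $j\in\{0,\dots,T\}$ with $V\subseteq\mathcal C_j$. We claim that

$$
V\perp\mathcal C_j\cap\ker M.\tag{7}
$$

If $j=T$, this holds because $M$ is invertible on $\mathcal C_T$.

Otherwise choose $u\in V\setminus\mathcal C_{j+1}$. Suppose that $w^\top z\ne0$ for some $w\in V$ and $z\in\mathcal C_j\cap\ker M$, and put $N=M+tuw^\top$. For $i<j$ we have $u\in\mathcal C_{i+1}$, so $N\mathcal C_i\subseteq\mathcal C_{i+1}$. The column space of $N^j$ is thus contained in $\mathcal C_j$. By lower semicontinuity of rank, it equals $\mathcal C_j$ for small $t\ne0$.

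The column space of $N^{j+1}$ is then $N\mathcal C_j$. It contains $Nz=t(w^\top z)u$, and hence $u$. It therefore also contains $My=Ny-t(w^\top y)u$ for every $y\in\mathcal C_j$. So it strictly contains $\mathcal C_{j+1}$, contrary to the hypothesis. This proves (7).

The kernel of $ME_j(M)$ is $\mathcal C_j^\perp\oplus(\mathcal C_j\cap\ker M)$, and $V$ is orthogonal to it. Since $Mz=ME_j(M)z$ on $V$, the lemma follows. ∎

## C Proof of Theorem 4.2: The Worst-Case Residual

In Sections C.1 and C.2, the coefficient $\alpha'$ may depend on the layer.

### C.1 Single-Layer Multi-Head MHA

**Lemma C.1.** *With $\Delta_\ell=\max_h\Delta(A_{\ell,h})$,*

$$
\Delta_\ell\le\alpha'\Delta_{\ell-1}+(1-\alpha')q_\ell D_{\ell-1}^2,\tag{8}
$$

$$
|D_\ell-\alpha D_{\ell-1}|\le(1-\alpha)v_\ell\tanh(\Delta_\ell/4)\,D_{\ell-1}.\tag{9}
$$

*Proof.* Let $x_i$ be the rows of $X_{\ell-1}$. In each head, the biases cancel in

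$$
S_{ij}-S_{ij'}-S_{i'j}+S_{i'j'}=d_k^{-1/2}(x_i-x_{i'})W_QW_K^\top(x_j-x_{j'})^\top.
$$

So $\Delta(S_{\ell,h})\le q_\ell D_{\ell-1}^2$, which gives (8). By Lemma B.1, the output of a head has diameter at most $\|W_VW_O^\top\|\tanh(\Delta_\ell/4)D_{\ell-1}$. The triangle inequality for $\operatorname{diam}$ gives (9). ∎

### C.2 Multi-Layer MHA: Proof of (a)

The right sides of (4) are increasing in $\eta$ and $\delta$. Lemma C.1 and induction therefore give $\Delta_\ell\le4\eta_\ell$ and $D_\ell\le\delta_\ell$.

For equality, take $\zeta\in\{\pm1\}^T$ with $n_+\ge1$ positive and $n_-\ge1$ negative entries. Set $X_0=\frac12\delta_0\zeta e_1^\top$ and $\kappa=\frac12\log(n_-/n_+)$. In each layer use one nonzero head, with

$$
W_Q=W_K=\sqrt q\,d_k^{1/4}e_1e_1^\top,\qquad W_VW_O^\top=v\,e_1e_1^\top,\qquad b_K=0,\quad b_O=0.
$$

Suppose $X_{\ell-1}=\frac12\delta_{\ell-1}\zeta e_1^\top$. The score is $\frac14q\delta_{\ell-1}^2\zeta\zeta^\top$ plus a multiple of $\mathbf 1\zeta^\top$. Since $\delta_{\ell-1}>0$, the bias $b_Q$ can give this multiple any value. We choose it inductively so that

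$$
A_\ell=\eta_\ell\zeta\zeta^\top+\kappa\mathbf 1\zeta^\top.
$$

Because $n_+e^\kappa=n_-e^{-\kappa}$, we have $P_\ell\zeta=\tanh(\eta_\ell)\zeta$. Thus $X_\ell=\frac12\delta_\ell\zeta e_1^\top$ and $D_\ell=\delta_\ell$. For even $T$ one can take $n_+=n_-$, and no bias is needed. ∎

### C.3 The Closed Form: Proof of (b)

Write $a=\alpha'$ and $y_\ell=\delta_\ell/\delta_0$. Then

$$
v\eta_\ell=\frac s4\sum_{m=0}^{\ell-1}a^{\ell-1-m}y_m^2,\qquad y_\ell=v\tanh(\eta_\ell)\,y_{\ell-1}.\tag{10}
$$

*Upper bound.* If $a=0$, then $y_\ell\le sy_{\ell-1}^3$, so $y_L\le s^{(3^L-1)/2}=\Phi_L(s)$. For $a>0$, define

$$
t_0=s,\qquad g_\ell=\max_{0\le m<\ell}a^{\ell-1-m}t_m,\qquad t_\ell=g_\ell^2t_{\ell-1}.
$$

We have $g_1=s$, $t_\ell\le g_\ell^3$ and $g_{\ell+1}=\max(ag_\ell,t_\ell)$. By induction, $g_\ell\le s$ and $g_{\ell+1}\le\max(a,s^2)g_\ell$. The numbers $w_m=a^{-m}t_m$ therefore have nonincreasing ratios $w_m/w_{m-1}=g_m^2/a$. We claim that

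$$
\sum_{m<\ell}w_m\le4\max_{m<\ell}w_m.\tag{11}
$$

If $a\ge1/2$, all ratios are at most $1/2$, and (11) follows. If $a<1/2$, each ratio is at most a quarter of the preceding one. A term at distance $j$ from the largest term of the sum is then at most $4^{-\binom j2}$ times that term. Since $1+2\sum_{j\ge1}4^{-\binom j2}<4$, (11) follows again.

Suppose $y_m\le g_1\cdots g_m$ for $m<\ell$, which is the same as $sy_m^2\le t_m$. Then (10) and (11) give $v\eta_\ell\le g_\ell$. By induction, $y_L\le g_1\cdots g_L$.

Let $m$ be the index of a largest term among $w_0,\dots,w_{L-1}$. Since the ratios are nonincreasing, $w_0\le\dots\le w_m$. Hence $g_\ell=t_{\ell-1}=s^{3^{\ell-1}}$ for $\ell\le m+1$, and $g_\ell=a^{\ell-1-m}s^{3^m}$ for $m<\ell\le L$. The product $g_1\cdots g_L$ is exactly term $m$ of (5).

*Lower bound.* Put $\theta=v\tanh\eta_1=v\tanh(s/(4v))$. The upper bound shows that $y_m\le1$. Keep one term of the sum in (10), and use $\tanh(tx)\ge t\tanh x$ for $t\in[0,1]$ and $x\ge0$. This gives

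$$
y_\ell\ge a^{\ell-1-m}\,\theta y_m^2\,y_{\ell-1}\qquad(m<\ell).
$$

The choice $m=\ell-1$ yields $y_\ell\ge\theta^{(3^\ell-1)/2}$, and so $\theta y_m^2\ge\theta^{3^m}$ for every $m$. Now fix $m<L$ and multiply the displayed inequalities over $m<\ell\le L$. This bounds $y_L$ below by term $m$ of $\Phi_L(\theta)$. ∎

### C.4 Acceleration of Collapse: Proof of (c)

The next lemma allows unbounded weights, so that it also applies under (G).

**Lemma C.2.** *Let $\alpha=0$ and $a=\alpha'\in(0,1)$. Suppose that*

$$
\sum_{\ell\le L}(q_\ell+v_\ell)\le K_0L\qquad(L\ge1).\tag{12}
$$

*The following are equivalent:*

1. *$D_L\to0$.*
2. *$\liminf_L D_L^{1/L}=0$.*
3. *For some $C$, $D_L\le C^La^{\binom L2}$ for all $L\ge1$.*

*They hold whenever $D_0$ is below a positive constant depending only on $a$ and $K_0$.*

*Proof.* Put $U_L=\sum_{\ell=1}^La^{-\ell}q_\ell D_{\ell-1}^2$, with $U_0=0$. Lemma C.1 gives

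$$
D_\ell\le v_\ell\min(1,a^\ell U_\ell)\,D_{\ell-1}.\tag{13}
$$

Statement 3 clearly implies statement 1. Under statement 1, (12) gives

$$
\sum_{\ell\le L}a^\ell U_\ell\le\frac1{1-a}\sum_{\ell\le L}q_\ell D_{\ell-1}^2=o(L).
$$

Apply the arithmetic–geometric mean inequality separately to $\prod v_\ell$ and $\prod a^\ell U_\ell$. By (13), $D_L^{1/L}\to0$, which gives statement 2.

It remains to derive statement 3 from statement 2. Set $B=1+K_0$. Then $q_\ell\le B^\ell$, and every subproduct of $v_1\cdots v_L$ is at most $\prod_{\ell\le L}(1+v_\ell)\le B^L$. Thus $D_n\le B^nD_0$, and $U_n$ grows at most exponentially.

Fix $\epsilon\in(0,1)$ with $B^3\epsilon^2/a\le1/2$. For $n\ge0$, let $m=m(n)$ be the least integer $m\ge n$ with $a^m(U_n+1)\le\epsilon$. Then $m(n)=O(n+1)$. Statement 2 therefore supplies an $n$ with

$$
2Ba^{-1}\epsilon^{-2m}D_n^2\le1.\tag{14}
$$

We show by induction that $U_N\le U_n+1$ for all $N\ge n$. Suppose this holds at $N$. Since $U$ is nondecreasing, (13) gives $D_\ell\le D_nB^\ell\epsilon^{\ell-m}$ for $n\le\ell\le N$. For $\ell\le m$ this uses only $\epsilon^{\ell-m}\ge1$. Consequently

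$$
U_{N+1}-U_n=\sum_{\ell=n}^Na^{-\ell-1}q_{\ell+1}D_\ell^2
\le Ba^{-1}\epsilon^{-2m}D_n^2\sum_{\ell\ge0}\Big(\frac{B^3\epsilon^2}{a}\Big)^\ell\le1.
$$

So $U$ is bounded, and multiplying (13) over the layers proves statement 3. Finally, $m(0)$ depends only on $a$ and $K_0$. Thus (14) holds with $n=0$ when $D_0$ is small enough. ∎

We now prove (c). If $\delta_L\to0$, apply Lemma C.2 to the network of Section C.2. By (10), $\eta_\ell/a^{\ell-1}$ converges faster than any exponential to some $g\in(0,\infty)$. Hence

$$
\delta_\ell/\delta_{\ell-1}=v\tanh\eta_\ell=vg\,a^{\ell-1}\big(1+O(a^{2\ell})\big).
$$

These ratios are positive and the errors are summable. This gives the asymptotic formula, with $\gamma=vg$.

The set of $\delta_0$ for which $\delta_L\to0$ is nonempty by Lemma C.2, and downward closed by monotonicity of (4). It is also open. Indeed, collapse implies that $\eta_n$ and $q\delta_n^2/4$ are both below $1/(2v)$ for some $n$. This condition is open in $\delta_0$, persists at later layers, and forces $\delta_{\ell+1}\le\delta_\ell/2$ for $\ell\ge n$. The set is therefore an interval $(0,\delta_*)$.

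If $v\le1$, then $\delta_\ell\le\delta_0$ and $\eta_\ell\le q\delta_0^2/4$, so

$$
\delta_L\le\tanh(q\delta_0^2/4)^L\,\delta_0.\tag{15}
$$

Thus $\delta_*=\infty$. If $v>1$, choose $\delta_0$ so large that $v\tanh\eta_1\ge1$. Induction gives $\eta_\ell\ge\eta_1$ and $\delta_\ell\ge\delta_0$, so $\delta_*<\infty$. ∎

## D Proof of Theorem 4.3: The Almost-Sure Rate

We work with layer-dependent coefficients as in Section 4.4. For a constant coefficient, $\pi_\ell=(\alpha')^{\ell-1}$ and $\Lambda_L=(\alpha')^{\binom L2}$. Implied constants in this appendix may be random, but never depend on the layer.

**Proposition D.1.** *Assume $\alpha=0$, $\pi_\ell\to0$, (G) and $R_0\ne0$. Almost surely,*

$$
\operatorname{rank}R_\ell\ge\min(\operatorname{rank}R_{\ell-1},Hd_v)\qquad(\ell\ge1).
$$

*Almost surely on the event $\mathcal E=\{D_L^{1/L}\to0\}$, there is $C<\infty$ such that, for every $L\ge1$, all nonzero singular values of $R_L$ lie in $[C^{-L}\Lambda_L,\,C^L\Lambda_L]$.*

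Sections D.1–D.3 prove this proposition. Since $\Pi P_{\ell,h}\mathbf 1=0$, the residual obeys

$$
R_\ell=\sum_h\Pi P_{\ell,h}R_{\ell-1}W_VW_O^\top.\tag{16}
$$

Let $V_\ell\subseteq\mathbf 1^\perp$ be the column space of $R_\ell$. The quantity we must bound from below is

$$
\mu_\ell=\min_h\ \min_{z\in V_{\ell-1},\,|z|=1}|\Pi P_{\ell,h}z|,
$$

with $\mu_\ell=1$ if $V_{\ell-1}=\{0\}$.

### D.1 Single-Layer MHA

**Lemma D.2.** *Almost surely, $\mu_\ell>0$ for every $\ell$.*

*Proof.* Fix a layer and a head, and condition on the earlier layers. Choose a basis of $V_{\ell-1}$. The Gram determinant of its image under $\Pi P$ is a real-analytic function of $(W_Q,W_K)$. These weights have a joint density, and a nonzero real-analytic function vanishes only on a null set. It is therefore enough to find one choice of weights for which $\Pi P$ is injective on $V_{\ell-1}$.

Partition the tokens into classes $I_1,\dots,I_N$ of equal rows of $X_{\ell-1}$, and pick representatives $i_m\in I_m$. Choose $e\in\mathbb R^d$ whose inner products $y_1,\dots,y_N$ with the $N$ distinct rows are distinct. Take $W_Q=W_K=\tau ee_1^\top$. The stochastic matrix $\widetilde P_{mn}=\sum_{j\in I_n}P_{i_mj}$ has the form

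$$
\widetilde P_{mn}=\lambda_m\lambda'_nB_{mn}e^{\beta y_my_n},\qquad\beta=\frac{(1-\alpha'_\ell)\tau^2}{\sqrt{d_k}}.
$$

The positive factors $\lambda_m,\lambda'_n$ absorb the normalization and the biases. The numbers $B_{mn}=\sum_{j\in I_n}\exp(\alpha'_\ell(A_{\ell-1})_{i_mj})$ are positive and independent of $\tau$.

For every permutation $\rho$ other than the identity,

$$
\sum_my_m^2-\sum_my_my_{\rho(m)}=\tfrac12\sum_m(y_m-y_{\rho(m)})^2>0.
$$

For large $\tau$, the identity term thus dominates the expansion of $\det(B_{mn}e^{\beta y_my_n})$, and $\widetilde P$ is invertible.

Any $z\in V_{\ell-1}$ is constant on each class. Let $\tilde z$ be its vector of class values. If $\Pi Pz=0$, then $\widetilde P\tilde z$ is constant. Since $\widetilde P$ is invertible and fixes $\mathbf 1$, the vector $z$ is constant. As $z\perp\mathbf 1$, it is zero. ∎

Write $\operatorname{vol}_k(R)=\sigma_1(R)\cdots\sigma_k(R)$, with singular values in decreasing order.

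**Lemma D.3.** *For each $1\le k\le\min(T,d,Hd_v)$, almost surely there are finite $Z_\ell\ge0$ with $\sum_{\ell\le L}Z_\ell=O(L)$ and*

$$
\operatorname{vol}_k(R_\ell)\ge e^{-Z_\ell}\,\mu_\ell^k\,\operatorname{vol}_k(R_{\ell-1})\qquad(\ell\ge1).
$$

*Proof.* Let $\mathcal G_{\ell-1}$ be generated by all layers before $\ell$, together with the query and key weights of layer $\ell$. Let $\xi_\ell$ collect the value and output weights of layer $\ell$. By (16), the sum of squares of the $k\times k$ minors of $R_\ell$ is a polynomial $p_\ell(\xi_\ell)$ of degree at most $4k$, with $\mathcal G_{\ell-1}$-measurable coefficients.

By Cauchy–Binet, this sum is the $k$-th elementary symmetric function of the squared singular values. Hence

$$
p_\ell(\xi_\ell)\le\binom dk\operatorname{vol}_k(R_\ell)^2.\tag{17}
$$

We construct a point of the unit cube at which $p_\ell$ is large. Choose distinct pairs $(h_i,j_i)\in\{1,\dots,H\}\times\{1,\dots,d_v\}$ for $i=1,\dots,k$. Successively choose a unit vector $y_i$ in the span of the first $i$ right singular vectors of $R_{\ell-1}$, so that

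$$
z_i=\Pi P_{\ell,h_i}R_{\ell-1}y_i
$$

is orthogonal to $z_1,\dots,z_{i-1}$. This is possible because it imposes $i-1$ linear conditions on a space of dimension $i$. By the definition of $\mu_\ell$, we have $|z_i|\ge\mu_\ell\sigma_i(R_{\ell-1})$.

In head $h_i$, set column $j_i$ of $W_V$ to $y_i$ and column $j_i$ of $W_O$ to $e_i$. Set all remaining columns to zero. All entries lie in $[-1,1]$, and (16) becomes $\sum_iz_ie_i^\top$. Therefore

$$
\max_{\text{cube}}p_\ell\ge\prod_i|z_i|^2\ge\mu_\ell^{2k}\operatorname{vol}_k(R_{\ell-1})^2.
$$

Apply Lemma B.2 and (17), take square roots, and absorb the binomial factor into $Z_\ell$. ∎

Lemmas D.2 and D.3 together prove the rank statement of Proposition D.1.

### D.2 The Limit of the Hidden State

Under (G), the variables $q_\ell+v_\ell$ are independent and have uniformly bounded second moments. By Kolmogorov's strong law, (12) holds almost surely, with a finite random $K_0$ that does not depend on the input. In particular, $q_\ell=O(\ell)$ and $\prod_{\ell\le L}(1+v_\ell)\le(1+K_0)^L$.

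By Chebyshev's inequality and Borel–Cantelli, the weight entries in layer $\ell$ are almost surely $O(\ell)$. The largest row norm $x_\ell$ of $X_\ell$ satisfies $x_\ell\le v_\ell x_{\ell-1}+|b_O|$, so it grows at most exponentially. The same is true of $1/\pi_\ell$, because $\inf_{\ell\ge2}\alpha'_\ell>0$.

Call a sequence *negligible* if it is $O(e^{-c\ell})$ for every $c>0$. This property is preserved by tail sums and by multiplication with sequences of at most exponential growth. On $\mathcal E$, both $D_\ell$ and $R_\ell$ are negligible.

Iterating (8) gives

$$
\Delta_\ell\le\sum_{m=1}^\ell\frac{\pi_\ell}{\pi_m}(1-\alpha'_m)\,q_mD_{m-1}^2.\tag{18}
$$

On $\mathcal E$ this is $O(\pi_\ell)$. By (9) and (2), we obtain the upper bound

$$
\|R_L\|\le\Lambda_Le^{O(L)}.\tag{19}
$$

For the lower bound, fix a head and omit its index. Put $G_\ell=A_\ell\Pi/\pi_\ell$ and $M_\ell=\Pi G_\ell$, with $G_0=M_0=0$. With $c_\ell=(1-\alpha'_\ell)/(\pi_\ell\sqrt{d_k})>0$, equation (1) gives

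$$
\begin{aligned}
G_\ell&=G_{\ell-1}+c_\ell(X_{\ell-1}W_Q+\mathbf 1b_Q^\top)W_K^\top R_{\ell-1}^\top,\\
M_\ell&=M_{\ell-1}+c_\ell R_{\ell-1}W_QW_K^\top R_{\ell-1}^\top.
\end{aligned}\tag{20}
$$

On $\mathcal E$ the increments are negligible. So $G_\ell$ is bounded, and $M_\ell$ has a limit $M_\infty$ with $M_\ell-M_\infty$ negligible.

Subtracting row means does not change a softmax, so $P_\ell=\operatorname{softmax}(\pi_\ell G_\ell)$. The rows of $G_\ell$ sum to zero. Taylor expansion at the origin therefore gives, on $\mathcal E$,

$$
\Pi P_\ell=\frac{\pi_\ell}{T}\big(M_\ell+O(\pi_\ell)\big).\tag{21}
$$

The next lemma handles the dependence of $M_\infty$ on the future.

**Lemma D.4.** *Let $f$ be a fixed polynomial on $\mathbb R^{T\times T}$. Almost surely on $\mathcal E\cap\{f(M_\infty)=0\}$,*

$$
f(M_\ell+uw^\top)=0\qquad\text{for all }\ell\ge0\text{ and all }u,w\in V_\ell.
$$

*Proof.* Use the filtration generated by whole layers, and apply Lemma B.2 to

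$$
p_\ell(W_Q,W_K)=f\big(M_{\ell-1}+c_\ell R_{\ell-1}W_QW_K^\top R_{\ell-1}^\top\big).
$$

This application does not condition on $\mathcal E$. The cube contains the origin, so almost surely

$$
|f(M_\ell)|\ge e^{-Z_\ell}\max_{\text{cube}}|p_\ell|\ge e^{-Z_\ell}|f(M_{\ell-1})|,\qquad\sum_{\ell\le L}Z_\ell=O(L).\tag{22}
$$

On $\mathcal E\cap\{f(M_\infty)=0\}$, the sequence $f(M_L)$ is negligible, because $f$ is locally Lipschitz. If $f(M_n)\ne0$ for some $n$, then (22) would give $|f(M_L)|\ge e^{-O(L)}$ for $L\geq n$, a contradiction. So $f(M_\ell)=0$ for every $\ell$.

The first inequality in (22) now shows that every $p_\ell$ vanishes on the cube, and hence identically. For $u=R_\ell y$ and $w=R_\ell y'$, evaluate $p_{\ell+1}$ at $W_Q=c_{\ell+1}^{-1}ye_1^\top$ and $W_K=y'e_1^\top$. ∎

**Lemma D.5.** *Almost surely on $\mathcal E$, $\liminf_\ell\mu_\ell/\pi_\ell>0$.*

*Proof.* Fix a head. Apply Lemma D.4 to the finitely many polynomials given by the minors of $M^j$, for $1\le j\le T+1$. We obtain

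$$
\operatorname{rank}(M_\ell+uw^\top)^j\le\operatorname{rank}M_\infty^j\qquad(\ell\ge0,\ u,w\in V_\ell).\tag{23}
$$

Take $u=0$ and use lower semicontinuity of rank. For all large $\ell$, this gives

$$
\operatorname{rank}M_\ell^j=\operatorname{rank}M_\infty^j\qquad(0\le j\le T+1).\tag{24}
$$

By (23) and (24), Lemma B.3 applies to $(M_\ell,V_\ell)$ for all large $\ell$.

The projector onto the column space is continuous among matrices of a fixed rank. So (24) gives $M_\ell E_j(M_\ell)\to M_\infty E_j(M_\infty)$ for $0\le j\le T$. The rank of $ME_j(M)$ equals that of $M^{j+1}$. Thus these matrices eventually have the same rank as their limit, and their values of $\sigma_+$ converge to a positive number. Lemma B.3 now gives $c>0$ such that

$$
|M_\ell z|\ge c|z|\qquad(z\in V_\ell,\ \ell\text{ large}).
$$

Since $M_\ell-M_{\ell-1}\to0$ and $\pi_\ell\to0$, equation (21) yields $|\Pi P_\ell z|\ge\frac{c}{2T}\pi_\ell|z|$ for $z\in V_{\ell-1}$ and large $\ell$. Take the minimum over the finitely many heads. ∎

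### D.3 Multi-Layer Multi-Head MHA

We finish the proof of Proposition D.1. By (16), $\operatorname{rank}R_\ell\le Hd_v$ for $\ell\ge1$. By Section D.1, the rank is therefore positive and nondecreasing from layer $1$ on. It is eventually equal to some $k\ge1$. Lemma D.3 holds simultaneously for the finitely many possible values of $k$.

On $\mathcal E$, multiply its inequalities from a sufficiently late layer up to $L$, and use Lemma D.5. This gives $\operatorname{vol}_k(R_L)\ge\Lambda_L^ke^{-O(L)}$. Together with (19),

$$
\sigma_k(R_L)\ge\frac{\operatorname{vol}_k(R_L)}{\sigma_1(R_L)^{k-1}}\ge\Lambda_Le^{-O(L)}.
$$

This and (19) bound all nonzero singular values for large $L$. Enlarging $C$ covers the finitely many earlier layers. ∎

*Proof of Theorem 4.3.* Condition (12) holds almost surely. By Lemma C.2, rank collapse therefore coincides almost surely with $\mathcal E$. Proposition D.1 gives the rank bound, and gives (6) on the event of collapse.

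Outside this event, Lemma C.2 gives $\liminf_LD_L^{1/L}>0$. No $R_L$ vanishes, so $\|R_L\|\ge C^{-L}$ for some $C$ and all $L\ge1$. This proves (b), and its two cases together give the lower bound in (a).

The constant $K_0$ is almost surely finite and does not depend on the input. The last assertion of Lemma C.2 thus shows that the probability of collapse tends to $1$ as $D_0\to0$. Finally, (9) and independence give $\mathbb ED_L\le D_0\prod_{\ell\le L}\mathbb Ev_\ell$. If $\sup_\ell\mathbb Ev_\ell<1$, these expectations are summable, and $D_L\to0$ almost surely. ∎

## E Proofs for Other Choices of Coefficients

*Proof of Theorem 4.4.* (a) The coefficients $(1-\alpha'_m)\pi_\ell/\pi_m$ in (18) sum to at most $1$. For fixed $m$, each tends to $0$ as $\ell\to\infty$. On a collapsing trajectory with bounded weights, $q_mD_{m-1}^2\to0$, and so $\Delta_\ell\to0$.

By (9), $D_L^{1/L}\to0$. Inserting this in (18) gives $\Delta_\ell=O(\pi_\ell)$, and (9) gives the stated upper bound. We have also shown that collapse implies $\mathcal E$, so the almost-sure assertion follows from Proposition D.1.

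(b) Now $\pi_\ell$ decreases to some $\pi_\infty>0$. Use the network of Section C.2 with $v=1$. It has $\pi_\infty\eta_1\le\eta_\ell\le q\delta_0^2/4$, where the upper bound follows as in (15). Therefore

$$
\tanh(\pi_\infty\eta_1)^L\,\delta_0\le D_L\le\tanh(q\delta_0^2/4)^L\,\delta_0,
$$

and (2) completes the proof. ∎

*Proof of Proposition 4.5.* By (8), $\Delta_\ell\to0$. By (9), $D_\ell/D_{\ell-1}=\alpha+O(\Delta_\ell)\to\alpha<1$. Hence $\sum_\ell D_\ell^2<\infty$, and summing (8) gives $\sum_\ell\Delta_\ell<\infty$. The positive factors $D_\ell/(\alpha D_{\ell-1})=1+O(\Delta_\ell)$ therefore have a product that converges to a finite positive limit. ∎
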